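\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CBF}{\mathcal{CBF}^{\,\flat}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the identity linking free regular and Bondesson convolution semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A complete Bernstein function with zero linear drift generates both a free regular convolution semigroup and a classical convolution semigroup in the Bondesson class. Kuznetsov used the fluctuation theory of L\'evy processes to prove an integral identity between the two. We prove this identity, in the same generality, by one change of variables in a contour integral. The argument needs only the definitions of the two semigroups, Fubini's theorem and elementary complex analysis.
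\end{abstract}

\section{Introduction}\label{section_Intro}

This note concerns the relation between the distributions of classical and free subordinators. The distributions $\nu^{*t}$ of a classical (possibly killed) subordinator form a semigroup under the usual convolution $*$, and they are determined by their Laplace transforms $e^{-tf(z)}$. The distributions $\mu^{\boxplus t}$ of a free subordinator form a semigroup under the free convolution $\boxplus$, and they are determined by their Voiculescu transforms. When $f$ is a complete Bernstein function with zero linear drift, one may take $tf(-z)$ as the Voiculescu transform, so that a single function generates a semigroup of each kind.

Kuznetsov \cite{Kuznetsov} discovered that the Laplace transform of $\mu^{\boxplus t}$ at a point $w>0$ is then the average over $[0,w]$ of the distribution function of $\nu^{*wt}$. His proof, the only one we know of, starts from the subordinator $Y$ with Laplace exponent $f$ and introduces the first passage process of $s-Y_s$. It relies on three results about this process: the description of its Laplace exponent as an inverse function, the existence of its renewal density, and Kendall's identity \cite{Kendall}. Compact proofs of Kendall's identity are available, by martingales and change of measure \cite{Borovkov_Burq} and by the ballot theorem \cite{Chaumont_Malecki}.

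Our proof uses none of these results and involves no stochastic process. We write each side of the identity as an integral over a vertical line, and we observe that the substitution $z=u-tf(u)$ turns one integral into the other. The device is an old one: it is the substitution behind the residue proof of Lagrange's inversion formula, which relates moments to free cumulants (see \cite[Section 3]{Josuat} and Remark \ref{remark_Lagrange} below). A change of variables by the Cauchy transform was used for free stable laws by Hasebe and Kuznetsov \cite{Hasebe_Kuznetsov}, in the spirit of Haagerup and M\"oller \cite{Haagerup_Moller}. Kendall's identity has also long been studied by analytic methods \cite{Hasofer,Keilson}. What we add is the observation that this substitution by itself proves Kuznetsov's identity.

The rest of the introduction recalls the definitions needed to state the result. Section \ref{section_Results} contains the theorem and its whole proof, and Section \ref{section_Examples} checks the resulting contour formula in two examples.

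\subsection{Complete Bernstein functions}

Throughout, $D:=\C\setminus(-\infty,0]$.

\begin{definition}
The class $\CBF$ of \emph{complete Bernstein functions with zero linear drift} consists of the functions
\begin{equation}\label{def_f}
f(u)=a+\int_{(0,\infty)}(1-e^{-uy})\,\Pi(\dd y), \qquad \re u>0,
\end{equation}
where $a\ge 0$ and $\Pi$ is a measure with a completely monotone density such that $\int\min(1,y)\,\Pi(\dd y)<\infty$.
\end{definition}

Such a function extends analytically to $D$, where it can be written as
\begin{equation}\label{f_Stieltjes}
f(u)=a+\int_{(0,\infty)}\frac{u}{u+x}\,\sigma(\dd x)
\end{equation}
for a measure $\sigma$ with $\int(1+x)^{-1}\sigma(\dd x)<\infty$; see \cite[Chapter 6]{SSV}.

\subsection{Bondesson class}

Given $f\in\CBF$, the \emph{Bondesson class semigroup} generated by $f$ is the family of sub-probability measures $\nu^{*t}$ on $[0,\infty)$ defined by
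\begin{equation}\label{def_nu}
\int_{[0,\infty)}e^{-uy}\,\nu^{*t}(\dd y)=e^{-tf(u)}, \qquad t>0, \quad \re u>0;
\end{equation}
see \cite[Chapters 5 and 9]{SSV}. Both sides are analytic in $u$, so it is equivalent to require \eqref{def_nu} for $u>0$ only.

\subsection{Free regular measures}

Let $\mu$ be a probability measure on $\R$, with Cauchy transform $G_\mu(z)=\int(z-x)^{-1}\mu(\dd x)$. The function $1/G_\mu$ has a right inverse $z\mapsto z+\phi_\mu(z)$ in some truncated cone $\Gamma=\{z:|\re z|<\beta\im z,\ \im z>M\}$ with $\beta,M>0$; see \cite{BV}. This defines the \emph{Voiculescu transform} $\phi_\mu$, which is additive under $\boxplus$.

\begin{definition}
Given $f\in\CBF$, the \emph{free regular semigroup} generated by $f$ is the family of probability measures $\mu^{\boxplus t}$ on $[0,\infty)$, $t>0$, with Voiculescu transforms $tf(-z)$. Thus, in a cone $\Gamma$ that may depend on $t$,
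\begin{equation}\label{def_mu}
G_{\mu^{\boxplus t}}\big(z+tf(-z)\big)=1/z, \qquad z\in\Gamma.
\end{equation}
\end{definition}

The existence of these measures is needed only for the theorem to make sense, and it follows from two known results. By \cite{BV}, for each $\gamma\in\R$ and each finite measure $\tau$ on $\R$ there is a $\boxplus$-convolution semigroup with Voiculescu transforms $t\phi(z)$, where $\phi(z)=\gamma+\int\frac{1+xz}{z-x}\,\tau(\dd x)$. By \cite[Theorem 4.2]{AHS}, all its members are supported on $[0,\infty)$ if and only if $\tau(-\infty,0)=0$ and $\phi(0-)\ge 0$. Formula \eqref{f_Stieltjes} shows that $\phi(z)=f(-z)$ qualifies, with $\gamma=a+\int(1+x^2)^{-1}\sigma(\dd x)$, $\tau(\dd x)=x(1+x^2)^{-1}\sigma(\dd x)$ and $\phi(0-)=a$.

\section{Results}\label{section_Results}

The following is Theorem 2 of \cite{Kuznetsov}.

\begin{theorem}\label{theorem_main}
Let $f\in\CBF$, and let $\nu^{*t}$ and $\mu^{\boxplus t}$ be the semigroups defined by \eqref{def_nu} and \eqref{def_mu}. For every $t>0$ and $w>0$,
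\begin{equation}\label{eqn_main}
\int_{[0,\infty)}e^{-wx}\,\mu^{\boxplus t}(\dd x)=\frac1w\int_0^w\nu^{*wt}[0,y]\,\dd y.
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
h(u)=u-tf(u), \qquad S(z)=-G_{\mu^{\boxplus t}}(-z)=\int_{[0,\infty)}\frac{\mu^{\boxplus t}(\dd x)}{z+x}, \quad z\in D.
\]
For $\re u>0$, formula \eqref{def_f} gives $\re f(u)\ge 0$ and $|f(u)/u|\le a/|u|+\int\min(2/|u|,y)\,\Pi(\dd y)$. This bound tends to zero as $|u|\to\infty$, so we can fix $c>0$ such that $t|f(u)|\le|u|/2$ whenever $\re u\ge c$. For such $u$, every point $z$ of the segment $[u,h(u)]$ satisfies
\begin{equation}\label{segment}
\re z\le\re u \qquad\text{and}\qquad |z+x|\ge|u+x|-|u|/2\ge|u|/2 \quad\text{for all } x\ge 0.
\end{equation}
In particular the segment lies in $D$, so $S\circ h$ is analytic on $\re u\ge c$. Equation \eqref{def_mu} says that $S(h(u))=1/u$ for $u\in-\Gamma$. Since $-\Gamma$ meets the half-plane $\re u>c$ in a nonempty open set, this holds throughout the half-plane. Differentiating, we get
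\begin{equation}\label{substitution}
-S'(h(u))\,h'(u)=u^{-2}, \qquad \re u\ge c.
\end{equation}

Let $L$ be the line $c+\ii\R$, oriented upwards. We claim that
\begin{equation}\label{chain}
w\int_{[0,\infty)}e^{-wx}\,\mu^{\boxplus t}(\dd x)
=\frac{-1}{2\pi\ii}\int_L e^{wz}S'(z)\,\dd z
=\frac{1}{2\pi\ii}\int_L\frac{e^{wh(u)}}{u^2}\,\dd u
=\int_0^w\nu^{*wt}[0,y]\,\dd y,
\end{equation}
which proves \eqref{eqn_main}.

The first and the last equalities both come from the elementary integral
\begin{equation}\label{Perron}
\frac{1}{2\pi\ii}\int_L\frac{e^{sz}}{(z+x)^2}\,\dd z=\max(s,0)\,e^{-sx}, \qquad s\in\R,\quad x\ge 0
\end{equation}
(close the contour to the left if $s\ge 0$ and to the right if $s<0$). For the first, take $s=w$ and integrate against $\mu^{\boxplus t}(\dd x)$. For the last, take $x=0$ and $s=w-y$, integrate against $\nu^{*wt}(\dd y)$ and use \eqref{def_nu}; the right-hand side becomes $\int\max(w-y,0)\,\nu^{*wt}(\dd y)=\int_0^w\nu^{*wt}[0,y]\,\dd y$. In both cases Fubini's theorem applies, because the integrand is bounded by $e^{wc}|z|^{-2}$.

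The middle equality is the substitution $z=h(u)$. Let $L_R$ be the part of $L$ between $c-\ii R$ and $c+\ii R$. By \eqref{substitution},
\[
\int_{L_R}\frac{e^{wh(u)}}{u^2}\,\dd u=-\int_{h(L_R)}e^{wz}S'(z)\,\dd z.
\]
Since $D$ is simply connected, Cauchy's theorem lets us replace the path $h(L_R)$ by $L_R$, at the cost of the integrals over the two segments $[u,h(u)]$ with $u=c\pm\ii R$. Each segment has length at most $|u|/2$, and on it $|e^{wz}S'(z)|\le 4e^{wc}/|u|^2$ by \eqref{segment}. The total cost is therefore at most $4e^{wc}/R$, and we let $R\to\infty$.
\end{proof}

\begin{remark}
The proof treats all $t>0$ and all values of $f(0+)$ at once. It does not need $h$ to be injective, and it uses no moment assumption and no regularity of the measures. Unlike the proof in \cite{Kuznetsov}, it does not interpret the two sides of \eqref{eqn_main} as a renewal density.
\end{remark}

\begin{remark}\label{remark_Lagrange}
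For a compactly supported probability measure $\mu$, the same substitution on a large circle gives the known Lagrange formula for the moments:
\[
(n+1)\int_\R x^n\,\mu(\dd x)=\frac{-1}{2\pi\ii}\oint z^{n+1}G_\mu'(z)\,\dd z=\frac{1}{2\pi\ii}\oint\frac{(u+\phi_\mu(u))^{n+1}}{u^2}\,\dd u.
\]
In \eqref{chain} the power is replaced by an exponential and the circle by a line. The classical semigroup appears because the exponential factors as $e^{wh(u)}=e^{wu}e^{-wtf(u)}$.
\end{remark}

Our derivation of the last equality in \eqref{chain} is valid for every $c>0$. Hence we have also obtained the following formula.

\begin{corollary}\label{corollary_contour}
Let $f\in\CBF$ and let $\mu^{\boxplus t}$ be defined by \eqref{def_mu}. For all $t,w,c>0$,
\begin{equation}\label{eqn_contour}
\int_{[0,\infty)}e^{-wx}\,\mu^{\boxplus t}(\dd x)=\frac{1}{2\pi\ii w}\int_{c+\ii\R}e^{w(u-tf(u))}\,\frac{\dd u}{u^2}.
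\end{equation}
\end{corollary}

\section{Examples}\label{section_Examples}

As a check, we recover two known Laplace transforms directly from \eqref{eqn_contour}. Neither computation is needed for Theorem \ref{theorem_main}.

\subsection*{Example 1}

Let $f(u)=u^{1-\alpha}$ with $0<\alpha<1$, so that $\mu^{\boxplus t}$ is a positive free stable law. Take $c=1$, and let $H$ be the upward contour formed by the two rays $1+re^{\pm3\pi\ii/4}$, $r\ge 0$. Between $1+\ii\R$ and $H$ the function $\re(u-tu^{1-\alpha})$ is bounded above: either $\re u^{1-\alpha}\ge 0$, or $\re u\le-\delta|u|$ for some $\delta=\delta(\alpha)>0$. Thus the line in \eqref{eqn_contour} may be replaced by $H$. On $H$ the function $|e^{wu}|\exp(wt|u|^{1-\alpha})$ is integrable, so we can expand $\exp(-wtu^{1-\alpha})$ and integrate term by term. Hankel's formula $\frac{1}{2\pi\ii}\int_He^{wu}u^{-s}\,\dd u=w^{s-1}/\Gamma(s)$ gives
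\[
\int_{[0,\infty)}e^{-wx}\,\mu^{\boxplus t}(\dd x)=\sum_{n\ge 0}\frac{(-t)^nw^{\alpha n}}{n!\,\Gamma(2-(1-\alpha)n)}.
\]
This agrees with \cite[Example 1]{Kuznetsov}, where the series is deduced from the Mellin transform computations of \cite{Hasebe_Kuznetsov}.

\subsection*{Example 2}

Let $f(u)=\ln(1+u)$ and $t=1$. The derivative of $e^{wu}(1+u)^{-w}$ is $wu\,e^{wu}(1+u)^{-w-1}$, so one integration by parts in \eqref{eqn_contour} yields
\[
\int_{[0,\infty)}e^{-wx}\,\mu^{\boxplus 1}(\dd x)=\frac{1}{2\pi\ii}\int_{c+\ii\R}\frac{e^{wu}}{(1+u)^{w+1}}\,\dd u=\frac{w^we^{-w}}{\Gamma(w+1)}.
\]
This is the formula found in \cite[Example 2]{Kuznetsov} by means of the incomplete Gamma function.

\end{document}
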